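# Linear Inequalities Between Optimal Transport Costs in the Plane Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric properties of optimal transport (OT) and of multi-marginal OT (MMOT) are inequalities among transport costs that hold for all distributions. We ask whether all such inequalities can be determined, and prove that they cannot. For each fixed $d\ge2$, no algorithm decides whether a linear inequality among the squared Wasserstein distances of 357 distributions holds for all distributions on $\mathbb R^d$. The inequalities carry no side conditions. The same follows for pairwise MMOT with any number of marginals, and every sound proof system misses some true inequality. The dimension is sharp, because the problem is decidable on the line. It is also decidable if the inequality must hold on all metric spaces: there the possible values of pairwise MMOT form, up to closure, a polyhedral cone. The main tool glues couplings along several marginals at once, with an error controlled by a linear combination of squared distances.

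## 1 Introduction

Let $\mu_1,\dots,\mu_N$ be probability measures on a metric space $(\mathcal X,\rho)$, and let $\ell\ge1$. For $S\subseteq[N]=\{1,\dots,N\}$ with $|S|\ge2$, the *pairwise MMOT distance* of Mi, Sheikholeslami and Bento [1] is
$$
\mathcal W^S=\inf\sum_{\{i,j\}\subseteq S}\big(\mathbb E\,\rho(X_i,X_j)^\ell\big)^{1/\ell},\tag{1}
$$
where the infimum is over joint laws with $X_i\sim\mu_i$. For $|S|=2$ this is the Wasserstein distance. We take $\ell=2$ unless stated otherwise.

The main theorem of [1] is a generalized triangle inequality for (1). That paper also locates the difficulty in proving such inequalities: the gluing lemma fails for couplings that share several marginals. A broader question remains. Which inequalities do these distances satisfy, and is there a general method for proving them? Many properties of interest are linear in the squared distances.

**Example 1:** The inequality $\mathcal W^{123}\le\mathcal W^{234}+\mathcal W^{134}+\mathcal W^{124}$ of [1] is equivalent to the family
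$$(\mathcal W^{123})^2\le(\mathcal W^{234})^2/\lambda_1+(\mathcal W^{134})^2/\lambda_2+(\mathcal W^{124})^2/\lambda_3,$$
where the $\lambda_r$ are positive and sum to one. It holds on every metric space.

**Example 2:** The Lang–Schroeder–Sturm inequality [2, 3] is $\sum_{i<j\le n}(\mathcal W^{ij})^2\le n\sum_{i\le n}(\mathcal W^{i,n+1})^2$. It holds on every $\mathbb R^d$ and expresses the nonnegative curvature of Wasserstein space.

**Example 3:** The inequality $(\mathcal W^{13})^2+(\mathcal W^{24})^2\le(\mathcal W^{12})^2+(\mathcal W^{23})^2+(\mathcal W^{34})^2+(\mathcal W^{14})^2$ holds on the line. It fails in the plane when $\mu_k$ is uniform on $\{\pm e^{\mathrm ik\pi/4}\}$.

We prove that the validity of such inequalities is undecidable in the plane and in every higher dimension. It is decidable on the line, and over the class of all metric spaces, which is the setting of [1].

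Andoni, Naor and Neiman [4] studied these quadratic metric inequalities through Wasserstein spaces. They posed the challenge of characterizing those that hold under nonnegative curvature. Our theorem rules out an effective characterization for Wasserstein space itself. Finite subsets of Wasserstein spaces were studied by Zolotov [5], and the tree comparisons of Lebedeva, Petrunin and Zolotov [6] capture repeated use of the classical gluing lemma. The recent preprint [7] proves an undecidability theorem for finite subsets of CAT(0) spaces and asks for a nonnegatively curved counterpart.

Validity of an inequality is a different problem from realizability of a table of distances. A table can impose exact constraints. An unconditional inequality must also hold when the constraints are slightly violated, so all errors must be paid for by one linear penalty. The same distinction arises for graph densities [8], for noncommutative positivity [9], and for information inequalities, whose unconditional case was settled only recently [10]. We take the use of a penalty from Hatami and Norine [8]. The idea of absorbing errors by geometric decay comes from Mehta, Slofstra and Zhao [9]. The penalty for transport, its error analysis, and the planar construction are, to our knowledge, new.

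Section 2 fixes notation and Section 3 states the results. Section 4 gives the central argument and completes it in a simple case. The remaining proofs are in the appendices.

## 2 Definitions and setup

**Inequalities.** All measures are finitely supported probability measures. By density, allowing all measures on $\mathbb R^d$ with finite second moment would not change which inequalities hold there.

**Definition 1 (Transport inequality).** A *transport inequality* is a statement $\sum_Sa_S(\mathcal W^S)^2\ge0$ with rational coefficients $a_S$. It is *valid on* $\mathcal X$ if it holds for all measures $\mu_1,\dots,\mu_N$ on $\mathcal X$.

**Words.** A word is a finite sequence $w=i_1\dots i_k$ of elements of $[5]$. Its length is $|w|=k$, and $\emptyset$ is the empty word. For a matrix or vector, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

**Definition 2 (System).** A *system* consists of real $7\times7$ matrices $A_1,\dots,A_5$ and a vector $v\in\mathbb R^7$, with $\sum_i\|A_i\|_1\le\frac12$ and $\|v\|_1\le\frac12$. Put $A_w=A_{i_1}\cdots A_{i_k}$. The *weight* $c_w$ is the first coordinate of $A_wv$, and $c=\sum_wc_w$.

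For $k\ge1$, submultiplicativity gives
$$
\sum_{|w|=k}|c_w|\le\sum_{|w|=k}\|A_w\|_1\le2^{-k}.\tag{2}
$$
The number $c$ is the first coordinate of $(I-\sum_iA_i)^{-1}v$. For a rational system it is therefore rational and computable.

**Fibres.** Consider measures $\mu_p$ on $\mathbb R^d$, indexed by *labels* $p$, and write $W(p,q)$ for their Wasserstein distances. The *fibre* $F_p$ is the set of elements of the Hilbert space $L^2([0,1];\mathbb R^d)$ whose law is $\mu_p$. Then
$$
\min_{y\in F_q}\|x-y\|=W(p,q)\qquad\text{for every }x\in F_p.\tag{3}
$$
Indeed, every pair $(x,y)$ is a coupling, and the level sets of $x$ can be split according to an optimal plan. This is the classical gluing lemma in the form we need.

**Definition 3 (Cells, relations and penalty).** A *cell* is a finite set $V$ of labels, together with an additional label $\bar V$ called its centre. A *relation* in $V$ is a formal sum $\alpha=\sum_{p\in V}\alpha_p[p]$ with $\sum_p\alpha_p=0$ and $|\alpha_p|\le2$. Set
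$$
\Phi_V=|V|\sum_{p\in V}W(\bar V,p)^2-\sum_{\{p,q\}\subseteq V}W(p,q)^2,\qquad
R_\alpha=4\Phi_V-\sum_{\{p,q\}\subseteq V}\alpha_p\alpha_qW(p,q)^2 .
$$
The *penalty* of a finite list of cells and relations is $\varepsilon=\sum_V\Phi_V+\sum_\alpha R_\alpha$.

The penalty is linear in the squared distances.

**Remark 1.** Minimizing $\Phi_V$ over the measure at the centre gives the MMOT cost for $\sum|x_p-x_q|^2$, minus the sum of the optimal costs of the separate pairs [11]. Thus $\Phi_V$ bounds the failure of pairwise optimal plans to glue.

## 3 Main results

**Theorem 1 (Undecidability).** *Fix $d\ge2$. No algorithm decides, given integers $a_{ij}$, whether*
$$\sum_{1\le i<j\le357}a_{ij}\,(\mathcal W^{ij})^2\ge0$$
*is valid on $\mathbb R^d$. The same is true of validity on all Euclidean spaces at once.*

Section 3.1 supplies the gluing tool, and Section 3.2 builds the inequalities. Section 3.3 treats the decidable cases.

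### 3.1 Couplings can be glued along several marginals at a linear price

Fix a list of cells and relations, and arbitrary measures on $\mathbb R^d$.

**Lemma 1 (Lifting a cell).** *All $\Phi_V$ and $R_\alpha$ are nonnegative. For every cell $V$, label $p_0\in V$ and point $x\in F_{p_0}$, there are points $x_p\in F_p$, $p\in V$, with $x_{p_0}=x$ and*
$$
\|x_p-x_q\|^2\le W(p,q)^2+\varepsilon,\qquad\Big\|\sum_p\alpha_px_p\Big\|\le\sqrt\varepsilon
$$
*for all $p,q\in V$ and all listed relations $\alpha$ in $V$.*

*Proof.* By (3), choose $\bar x\in F_{\bar V}$ nearest to $x$. For $p\ne p_0$, choose $x_p\in F_p$ nearest to $\bar x$. Then
$$\sum_{\{p,q\}}\|x_p-x_q\|^2\le|V|\sum_p\|x_p-\bar x\|^2=|V|\sum_pW(\bar V,p)^2.$$
So the nonnegative numbers $\|x_p-x_q\|^2-W(p,q)^2$ sum to at most $\Phi_V$. Since $\sum\alpha_p=0$ and $|\alpha_p\alpha_q|\le4$,
$$\Big\|\sum_p\alpha_px_p\Big\|^2=-\sum_{\{p,q\}}\alpha_p\alpha_q\|x_p-x_q\|^2\le R_\alpha.$$
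Every summand of $\varepsilon$ is therefore nonnegative, and hence at most $\varepsilon$. ∎

We call $(x_p)$ a *lift of $V$ through $x$*. A pair $(x,y)\in F_p\times F_q$ is *tight* if $\|x-y\|^2\le W(p,q)^2+\varepsilon$. Any two points of a lift form a tight pair.

**Lemma 2 (Gluing along several marginals).** *Suppose that $\alpha=[q]+[q']-2[p]$ is a listed relation. If $x\in F_p$ forms a tight pair with each of $y,\tilde y\in F_q$, then $\|y-\tilde y\|\le4\sqrt\varepsilon$.*

*Proof.* Choose $y'\in F_{q'}$ nearest to $x$. By the parallelogram law,
$$
\begin{aligned}
\|y+y'-2x\|^2&=2\|y-x\|^2+2\|y'-x\|^2-\|y-y'\|^2\\
&\le2W(p,q)^2+2W(p,q')^2-W(q,q')^2+2\varepsilon\le R_\alpha+2\varepsilon\le3\varepsilon.
\end{aligned}
$$
The same bound holds for $\tilde y$, and $2\sqrt3<4$. ∎

Hence two lifts that agree at $p$ nearly agree at every such label $q$, even when they are lifts of different cells.

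### 3.2 Transport inequalities in the plane are undecidable

Fix a system. We name labels by formal linear combinations of independent symbols
$$z,\quad z_{ik},\quad f_j,\quad g_{ij},\quad s,\quad t\qquad(i\in[5],\ k\in[4],\ j\in[7]),$$
and put $z_{i0}=z$. There are 24 cells:

- $B=\{0,z,2z\}\cup\{z\pm h\}$, where $h$ ranges over the 43 symbols $f_j,g_{ij},s$.
- $T_{ik}=\{0,y,2y,y'\}\cup\{y\pm g_{ij},\ y'+g_{ij}:j\in[7]\}$, where $y=z_{i,k-1}$ and $y'=z_{ik}$.
- $O_h=\{0,z,z+h,h\}$ for $h=\pm s$, and $O_{f_1}=\{0,z,z+f_1,f_1,t\}$.

There are three kinds of relations.

- **(R1) Midpoints.** In $B$: $[0]+[2z]-2[z]$ and $[z+h]+[z-h]-2[z]$. In $T_{ik}$: $[0]+[2y]-2[y]$ and $[y+g_{ij}]+[y-g_{ij}]-2[y]$.
- **(R2) Parallelograms.** In $T_{ik}$: $([y'+g_{ij}]-[y'])-([y+g_{ij}]-[y])$. In each of the three cells $O_h$: $([h]-[0])-([z+h]-[z])$.
- **(R3) Recursion.** In $B$, writing $\partial h=[z+h]-[z]$: for each $j$, the relation $\partial f_j-\sum_{i,l}(A_i)_{jl}\,\partial g_{il}-v_j\,\partial s$.

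By Definition 2, the coefficients in (R3) lie in $[-2,2]$.

The labels are only names. Their measures are arbitrary, and in particular $\mu_0$ need not be a point mass. The one convention is that certain labels name the same measure:
$$
\mu_{z_{i4}}=\mu_z,\qquad\mu_{z_{i4}+g_{ij}}=\mu_{z+f_j}.\tag{4}
$$
The cell $B$ has 89 labels. The labels $z_{ik},2z_{ik},z_{ik}\pm g_{ij}$ with $k\le3$ add 240. With $s,-s,f_1,t$ and the 24 centres, there are 357 measures.

Put $M(p,q)=W(0,p)^2+W(0,q)^2-W(p,q)^2$, and consider the inequality
$$
M(f_1,t)\le c\,M(s,t)+W(0,t)^2+K\varepsilon.\tag{5}
$$

**Theorem 2.** *There is an absolute positive integer $K$ such that, for every system:*

*(a) if $c_w\ge0$ for all words $w$, then (5) holds for all measures on every $\mathbb R^d$;*

*(b) if $c_w<0$ for some word $w$, then (5) fails for some measures on $\mathbb R^2$.*

*Proof.* Part (a) is proved in Section 4 and Appendix A. Part (b) is proved in Appendix B. ∎

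*Proof of Theorem 1.* An instance of Post's correspondence problem with five pairs consists of strings $u_i,u_i'$, $i\in[5]$, over a finite alphabet. A solution is a nonempty word $w=i_1\dots i_k$ with $u_{i_1}\cdots u_{i_k}=u'_{i_1}\cdots u'_{i_k}$. Neary [12] proved that the existence of a solution is undecidable. We use the standard encoding by matrices (cf. [13]).

Identify the letters with digits $1,\dots,\beta-1$, and give a string $x_1\dots x_r$ the value $\sum_kx_k\beta^{k-1}$. Distinct strings have distinct values. Let $a_w$ and $b_w$ be the values of the two concatenations. Then
$$a_{iw}=a_i+\beta^{|u_i|}a_w,\qquad b_{iw}=b_i+\beta^{|u'_i|}b_w.$$
Set $e_\emptyset=0$, and $e_w=(a_w-b_w)^2-1$ for $w\neq\emptyset$. Thus $e_w<0$ exactly when $w$ is a solution. The vectors
$$\psi(w)=(e_w,\,1,\,a_w,\,b_w,\,a_w^2,\,a_wb_w,\,b_w^2)$$
satisfy $\psi(iw)=\hat A_i\psi(w)$ for computable integer matrices $\hat A_i$.

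Take $v=\psi(\emptyset)/2$ and $A_i=\kappa\hat A_i$, where $\kappa=(2\sum_i\|\hat A_i\|_1)^{-1}$. This is a rational system with $c_w=\kappa^{|w|}e_w/2$. Since $K$ is a fixed integer, the coefficients of (5) are computable from the instance, and we may clear denominators.

If there is no solution, Theorem 2 shows that (5) is valid in every dimension. If there is one, (5) fails in the plane, and hence in every dimension $d\ge2$. ∎

**Corollary 1 (No complete proof method).** *For $d\ge2$, the transport inequalities valid on $\mathbb R^d$ are not recursively enumerable. Every sound proof system with mechanically checkable proofs fails to prove some of them.*

*Proof.* By continuity, an invalid inequality of the form in Theorem 1 has a counterexample with rational atoms and masses. Linear programming verifies such a counterexample, so the invalid inequalities of this form are recursively enumerable. If the valid ones were too, validity would be decidable. ∎

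**Remark 2.** The pairwise MMOT distance of the $n$-tuple $(\mu,\nu,\dots,\nu)$ is $n-1$ times the Wasserstein distance from $\mu$ to $\nu$. So for each fixed $n\ge2$, Theorem 1 holds for inequalities that contain only $n$-marginal terms, with repeated arguments allowed. The same reasoning applies to the quadratic barycenter cost [11].

### 3.3 On the line and over all metric spaces they are decidable

**Theorem 3.** *(a) For each $N\ge2$ one can compute a rational polyhedral cone $P_N$ with the following property. For every $\ell\ge1$, it is the closure of the set of vectors $(\mathcal W^S)_S$ obtained from $N$ measures on an arbitrary metric space.*

*(b) Validity of a transport inequality on all metric spaces is decidable. So is validity on $\mathbb R$.*

*Proof.* See Appendix C. ∎

**Remark 3.** The constraints defining $P_N$ use only the classical gluing lemma and the triangle inequality. These two tools are therefore complete for general metrics. By Corollary 1, no effective set of tools is complete for the plane.

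## 4 Proof of Theorem 2(a) when the penalty vanishes

The first two steps hold for every value of $\varepsilon$, and we keep their errors for use in Appendix A. Below, $C$ denotes an absolute constant that may change from line to line. It does not depend on the system, the measures or $d$. We write $x\approx y$ for $\|x-y\|\le C\sqrt\varepsilon$.

For each $x\in F_z$, fix a lift $(x_p)$ of $B$ through $x$. Define
$$o(x)=x_0\in F_0,\qquad h(x)=x_{z+h}-x\quad\text{for }h\in\{f_j,g_{ij},s\}.$$

**Step 1: going around a loop.** We construct maps $\tau_i:F_z\to F_z$ with
$$
o(\tau_ix)\approx o(x),\qquad f_j(\tau_ix)\approx g_{ij}(x).\tag{6}
$$
Put $y_0=x$. For $k=1,\dots,4$, choose a lift of $T_{ik}$ through $y_{k-1}$, and let $y_k$ be its point at $z_{ik}$. By (4), $y_4\in F_z$. Set $\tau_ix=y_4$.

We now have a chain of six lifts: the fixed lift of $B$ through $x$, the four just chosen, and the fixed lift of $B$ through $y_4$. Two consecutive lifts share a point $y_k$, where $0\le k\le4$. Each of the two also has a point in $F_0$ and, for every $j$, a point in $F_{z_{ik}+g_{ij}}$. For $k=4$ the latter fibre is $F_{z+f_j}$, by (4).

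By (R1) and Lemma 2, corresponding points of consecutive lifts are within $4\sqrt\varepsilon$ of each other. Inside the lift of $T_{ik}$, relation (R2) says that the $g_{ij}$-displacements from $y_{k-1}$ and from $y_k$ differ by at most $\sqrt\varepsilon$. Adding these errors along the chain gives (6).

**Step 2: unrolling the recursion.** Write $f=(f_1,\dots,f_7)$. By (R3) and (6),
$$f(x)=\sum_iA_if(\tau_ix)+v\,s(x)+r(x),$$
where each component of $r(x)$ has norm at most $C\sqrt\varepsilon$. For $w=i_1\dots i_k$, put $\tau_w=\tau_{i_k}\circ\dots\circ\tau_{i_1}$. Iterating gives
$$f(x)=\sum_{|w|<k}A_w\big(v\,s(\tau_wx)+r(\tau_wx)\big)+\sum_{|w|=k}A_wf(\tau_wx).$$
By tightness, $f$ and $s$ are bounded on $F_z$. Let $k\to\infty$ and use (2). Together with repeated use of (6), this yields
$$
f_1(x)\approx\sum_wc_w\,s(\tau_wx),\qquad\|o(\tau_wx)-o(x)\|\le C|w|\sqrt\varepsilon.\tag{7}
$$

**Step 3: the case $\varepsilon=0$.** Now all approximations are equalities. Fix $x$, and put $o=o(x)$, so that $o(\tau_wx)=o$ for all $w$.

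Lift $O_{f_1}$ through $x$. By Lemma 2 and (R2), its points at $0$ and $f_1$ are $o$ and $o+f_1(x)$. Write its point at $t$ as $o+b$. All three distances are optimal, so
$$M(f_1,t)=2\langle f_1(x),b\rangle.$$
Lifting $O_s$ through $\tau_wx$ shows likewise that $o+s(\tau_wx)$ lies in $F_s$, at distance $W(0,s)$ from $o$. Its distance from $o+b$ is at least $W(s,t)$. Therefore
$$2\langle s(\tau_wx),b\rangle\le M(s,t).$$
Multiply by $c_w\ge0$ and sum. By (7), $M(f_1,t)\le cM(s,t)$, which implies (5).

When $\varepsilon>0$, the point $o$ moves by order $\sqrt\varepsilon$ on each loop. A direct estimate then leaves an error of order $\sqrt\varepsilon\,W(0,s)$, which no multiple of $\varepsilon$ can absorb. Appendix A removes this error by showing that $o$ moves almost orthogonally to $s$.

## 5 Discussion and future work

Over arbitrary metric spaces, finitely many gluing arguments account for every inequality among the pairwise MMOT distances of $N$ measures. In the plane, a loop of optimal couplings can permute the atoms of a measure. Five such loops suffice to test the signs of all products of five matrices, and this makes validity undecidable.

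Theorem 1 concerns exact validity, squared distances, and inequalities with several terms on each side. We do not know whether it extends to unsquared distances, to $\ell\ne2$, or to inequalities with a single MMOT term on the smaller side. We have not optimized the number 357. Finally, the proof of Theorem 2(a) relies on the fibres in (3), so it does not settle the corresponding question for all nonnegatively curved Alexandrov spaces.

## Appendix A: Proof of Theorem 2(a)

We keep the notation of Section 4. Let $h\in\{s,-s,f_1\}$, and lift $O_h$ through a point $x\in F_z$. Call its points at $0$ and $h$ respectively $\tilde o$ and $P$. By Lemma 2, (R1) and (R2),
$$
\tilde o\approx o(x),\qquad P-\tilde o\approx h(x),\tag{8}
$$
where $(-s)(x)$ means $-s(x)$.

### A.1 An almost orthogonality estimate

**Lemma 3.** *For all $x\in F_z$ and $o'\in F_0$,*
$$|\langle s(x),o'-o(x)\rangle|\le C\big(\varepsilon+\|o'-o(x)\|^2\big).$$

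*Proof.* Let $o_1,o_2\in F_0$, and let $(y,o_1)$ be any tight pair. By (3), $\|y-o_2\|^2\ge\|y-o_1\|^2-\varepsilon$. Expanding gives
$$
2\langle y-o_1,o_2-o_1\rangle\le\varepsilon+\|o_2-o_1\|^2.\tag{9}
$$
Fix $\sigma\in\{1,-1\}$, and take $\tilde o,P$ from (8) with $h=\sigma s$. Put $o=o(x)$ and $\delta=\tilde o-o$, so $\delta\approx0$. Apply (9) to the tight pair $(P,\tilde o)$. With (8), this gives
$$
\sigma\langle s(x),o'-\tilde o\rangle\le\langle P-\tilde o,o'-\tilde o\rangle+C\sqrt\varepsilon\,\|o'-\tilde o\|\le C\big(\varepsilon+\|o'-o\|^2\big).\tag{10}
$$
Let $y$ be the point at $z+\sigma s$ in the fixed lift of $B$ through $x$. Then $y-x\approx\sigma s(x)$. The pairs $(y,o)$ and $(x,\tilde o)$ are both tight, so two applications of (9) give
$$\langle y-x,\delta\rangle=\langle y-o,\tilde o-o\rangle+\langle x-\tilde o,o-\tilde o\rangle-\|\delta\|^2\le\varepsilon.$$
Hence $\sigma\langle s(x),\delta\rangle\le C\varepsilon$. Add this to (10), and use both signs $\sigma$. ∎

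### A.2 The inequality

Fix $x\in F_z$ and lift $O_{f_1}$ through $x$. Call its points at $0,f_1,t$ respectively $o^*,P^*,Q$, and put $b=Q-o^*$. Tightness and (3) give $\|b\|^2\le W(0,t)^2+\varepsilon$ and
$$2\langle P^*-o^*,b\rangle=\|P^*-o^*\|^2+\|b\|^2-\|P^*-Q\|^2\ge M(f_1,t)-\varepsilon.$$
By (7) and (8),
$$
M(f_1,t)\le2\sum_wc_w\langle s(\tau_wx),b\rangle+\varepsilon+C\sqrt\varepsilon\,\|b\|.\tag{11}
$$

Now fix a word $w$. Put $x'=\tau_wx$ and $L=|w|+1$. Lift $O_s$ through $x'$, with points $\tilde o,P$ as in (8). Put $\xi=P-\tilde o$ and $\delta=\tilde o-o^*$. Then
$$\xi\approx s(x'),\qquad\|\xi\|^2\le W(0,s)^2+\varepsilon.$$
By (7) and (8), both $\tilde o$ and $o^*$ lie within $CL\sqrt\varepsilon$ of $o(x')$. In particular, $\|\delta\|\le CL\sqrt\varepsilon$.

Apply Lemma 3 at $x'$, once with $o'=\tilde o$ and once with $o'=o^*$. This gives $|\langle s(x'),\delta\rangle|\le CL^2\varepsilon$, and therefore $|\langle\xi,\delta\rangle|\le CL^2\varepsilon$. Since $P\in F_s$ and $Q\in F_t$,
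$$
\begin{aligned}
W(s,t)^2&\le\|\xi+\delta-b\|^2\\
&=\|\xi\|^2+\|b\|^2-2\langle\xi,b\rangle+2\langle\xi,\delta\rangle-2\langle\delta,b\rangle+\|\delta\|^2\\
&\le W(0,s)^2+W(0,t)^2-2\langle s(x'),b\rangle+CL^2\big(\varepsilon+\sqrt\varepsilon\,\|b\|\big).
\end{aligned}
$$
Equivalently,
$$2\langle s(\tau_wx),b\rangle\le M(s,t)+C(|w|+1)^2\big(\varepsilon+\sqrt\varepsilon\,\|b\|\big).$$
Multiply by $c_w\ge0$ and sum over $w$. By (2), $\sum_wc_w(|w|+1)^2$ is at most an absolute constant. Thus (11) gives
$$M(f_1,t)\le cM(s,t)+C\varepsilon+C\sqrt\varepsilon\,\|b\|.$$
Finally,
$$C\sqrt\varepsilon\,\|b\|\le\|b\|^2+C^2\varepsilon/4\le W(0,t)^2+(1+C^2/4)\varepsilon.$$
This proves (5) with an absolute integer $K$. ∎

## Appendix B: Proof of Theorem 2(b)

Suppose that $c_{w_0}<0$. We construct planar measures that have $\varepsilon=0$ and violate (5).

### B.1 The measures

Choose $k_0\ge\max(1,|w_0|)$ with $\sum_{|w|>k_0}|c_w|<|c_{w_0}|$. Let $\Omega$ be the set of words of length at most $k_0$, with the uniform probability.

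For each $i$, the map $\omega\mapsto\omega i$ is injective on words of length less than $k_0$. Extend it to a permutation $\varphi_i$ of $\Omega$. For $w=i_1\dots i_k$, put $\varphi_w=\varphi_{i_k}\circ\dots\circ\varphi_{i_1}$. Then $\varphi_w(\emptyset)=w$ whenever $|w|\le k_0$.

For a parameter $\gamma>0$, define functions on $\Omega$ by
$$s=-\gamma\mathbf 1_{\{w_0\}},\qquad f=\sum_wA_wv\,(s\circ\varphi_w),\qquad g_{ij}=f_j\circ\varphi_i.$$
The series converges by (2). Splitting off the first letter of $w$ gives
$$
f_j=\sum_{i,l}(A_i)_{jl}\,g_{il}+v_js.\tag{12}
$$
Moreover,
$$f_1(\emptyset)=-\gamma\sum_{w:\,\varphi_w(\emptyset)=w_0}c_w\ge\gamma\Big(|c_{w_0}|-\sum_{|w|>k_0}|c_w|\Big)>0.$$
Let $\theta=\max f_1>0$, attained at $\omega^*$, and put $t=\theta\mathbf 1_{\{\omega^*\}}$.

Take any injective function $U:\Omega\to\mathbb R$, and put $U_i=U\circ\varphi_i$. For a parameter $\eta>0$, define random vectors in the plane by
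$$X_z=(U,0),\quad X_{z_{i1}}=(U,\eta U_i),\quad X_{z_{i2}}=(\eta U,U_i),\quad X_{z_{i3}}=(U_i,U_i),\quad X_{z_{i4}}=(U_i,0),$$
and $X_h=(0,h)$ for $h\in\{f_j,g_{ij},s,t\}$. Extend $p\mapsto X_p$ linearly to the labels in the cells. For a centre, let $X_{\bar V}$ be the average of the $X_p$ over $p\in V$.

Let $\mu_p$ be the law of $X_p$. Convention (4) holds, because $\varphi_i$ preserves the probability and
$$X_{z_{i4}}=X_z\circ\varphi_i,\qquad X_{z_{i4}+g_{ij}}=X_{z+f_j}\circ\varphi_i.$$

### B.2 The penalty vanishes

Two real functions $a,b$ on $\Omega$ are *comonotone* if $(a(\omega)-a(\omega'))(b(\omega)-b(\omega'))\ge0$ for all $\omega,\omega'$. Such a pair is an optimal coupling on the line. The quadratic cost splits over orthogonal directions. Hence $(X_p,X_q)$ is optimal whenever its projections are comonotone in each of two orthogonal directions.

On a finite set, a sufficiently small perturbation of an injective function orders the points in the same way. Choose first $\eta$ and then $\gamma$ sufficiently small, noting that $f,g,s,t$ are proportional to $\gamma$. In each cell of the table below, the projections of all the $X_p$ on the two listed directions are then nondecreasing functions of the indicated variables.

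| Cell | Orthogonal directions | First projection | Second projection |
|---|---|---|---|
| $B$ and $T_{i1}$ | $(1,1),\ (1,-1)$ | $U$ | $U$ |
| $T_{i2}$ | $(1,0),\ (0,1)$ | $U$ | $U_i$ |
| $T_{i3}$ | $(2,1),\ (-1,2)$ | $U_i$ | $U_i$ |
| $T_{i4}$ | $(2,-1),\ (1,2)$ | $U_i$ | $U_i$ |

For the cells $O_h$, use the coordinate axes. The first coordinates are $0$ or $U$. The second coordinates are $0$ or $h$, together with $t$ when $h=f_1$. The functions $t$ and $f_1$ are comonotone because $\omega^*$ maximizes $f_1$.

It follows that $W(p,q)=\|X_p-X_q\|$ whenever $p,q$ belong to a common cell. Hence
$$0\le\Phi_V\le|V|\sum_{p\in V}\|X_p-X_{\bar V}\|^2-\sum_{\{p,q\}\subseteq V}\|X_p-X_q\|^2=0,$$
and $R_\alpha=\|\sum_p\alpha_pX_p\|^2$. This vanishes for (R1) and (R2) by linearity, and for (R3) by (12). Therefore $\varepsilon=0$.

### B.3 The violation

Here $\mu_0$ is the point mass at the origin. So $M(p,q)$ is twice the largest expected inner product over couplings of $\mu_p$ and $\mu_q$.

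We have $s\le0\le t$, and each is nonzero with probability $1/|\Omega|\le1/2$. They can be coupled so that their product vanishes, which gives $M(s,t)=0$. Also,
$$M(f_1,t)=2\,\mathbb E[f_1t]=\frac{2\theta^2}{|\Omega|}>\frac{\theta^2}{|\Omega|}=W(0,t)^2.$$
Thus (5) fails, whatever the value of $K$. ∎

## Appendix C: Proof of Theorem 3

### C.1 The cone

Let $G$ be the incidence graph between the *points* $i\in[N]$ and the *blocks* $S\subseteq[N]$ with $|S|\ge2$. Let $m=(m_S)$ assign a pseudometric on $S$ to each block $S$, and write $|m_S|=\sum_{\{i,j\}\subseteq S}m_S(i,j)$.

Consider any graph with a homomorphism to $G$. Measure a walk between point vertices as follows: each passage through a block vertex over $S$, from a vertex over $i$ to a vertex over $j$, has length $m_S(i,j)$.

A *pattern* for $S$ is a finite tree with a homomorphism to $G$ and one marked vertex over each $i\in S$. Let $\lambda_m(i,j)$ be the length of the path between the marked vertices over $i$ and $j$. Let $Q_N$ be the cone of all $m$ satisfying
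$$
|m_S|\le\sum_{\{i,j\}\subseteq S}\lambda_m(i,j)\quad\text{for every }S\text{ and every pattern for }S.\tag{13}
$$
Define $P_N$ as the image of $Q_N$ under $m\mapsto(|m_S|)_S$.

Finitely many patterns suffice. First delete unmarked leaves repeatedly. At most $2N$ remaining vertices are marked or have degree at least three, and they divide the tree into at most $2N$ paths. If the interior of one such path contains two point vertices with the same image, delete the part between them and identify them. No $\lambda_m(i,j)$ increases.

Eventually each interior has at most $2N+1$ vertices. Each constraint (13) is linear in $m$ with integer coefficients. Thus $Q_N$ and $P_N$ are computable rational polyhedral cones.

### C.2 Transport distances lie in the cone

For each $S$, take an optimal coupling $\pi_S$ in (1), and put $m_S(i,j)=(\mathbb E_{\pi_S}\rho(X_i,X_j)^\ell)^{1/\ell}$. This is a pseudometric, and $|m_S|=\mathcal W^S$.

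Root a given pattern at a point vertex, and draw a variable with the corresponding law. At each block vertex, draw from its optimal coupling, conditioned on the coordinate already assigned to its parent. Give each child the corresponding coordinate of this draw.

The marked variables form a coupling of $(\mu_i)_{i\in S}$. By Minkowski's inequality, its cost in (1) is at most $\sum\lambda_m(i,j)$. Hence (13) holds.

### C.3 A dense subset of the cone is attained

The family with all off-diagonal entries equal to one satisfies (13). By adding a small multiple of it, we may restrict attention to $m\in Q_N$ whose off-diagonal entries are positive.

We use the standard fact that a finite connected graph has finite connected covers of arbitrarily large girth. It follows from the residual finiteness of free groups. Take such a cover of $G$. Let $\mathcal X$ be its set of point vertices, and let $\rho$ be the least length of a walk. This is a metric. Let $\mu_i$ be uniform on the vertices over $i$.

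The neighbours of a uniformly random block vertex over $S$ form a coupling. Hence $\mathcal W^S\le|m_S|$.

Conversely, suppose that vertices $x_i$ over $i\in S$ satisfy $\sum_{\{i,j\}}\rho(x_i,x_j)<|m_S|$. Join each pair by a shortest walk with no passage from a vertex to itself. The number of edges in these walks is bounded in terms of $m$ alone. If the girth is large enough, their union is therefore a tree, and so a pattern for $S$.

Removing backtracking from a walk does not increase its length, by the triangle inequality within each block. Thus $\lambda_m(i,j)\le\rho(x_i,x_j)$ in this pattern, contradicting (13). Every coupling consequently satisfies
$$\sum_{\{i,j\}}\big(\mathbb E\rho(X_i,X_j)^\ell\big)^{1/\ell}\ge\mathbb E\sum_{\{i,j\}}\rho(X_i,X_j)\ge|m_S|.$$
So $\mathcal W^S=|m_S|$ for all $S$, which proves (a).

### C.4 Decidability

By (a), a transport inequality is valid on all metric spaces exactly when $\sum_Sa_Sy_S^2\ge0$ for all $y\in P_N$. This is a first-order sentence over the reals, so Tarski's theorem [14] decides it.

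On the line, the quantile functions $q_i\in L^2([0,1])$ couple all pairs optimally at once. Hence $\mathcal W^S=\sum_{\{i,j\}\subseteq S}\|q_i-q_j\|$, and the $q_i$ span a Euclidean space of dimension at most $N$.

Conversely, let $y_1,\dots,y_N\in\mathbb R^N$. For large $R$, the uniform measures on $\{\sqrt N\,y_{ik}+kR:k\in[N]\}$ have distances $|y_i-y_j|$ (cf. [4]). Validity on $\mathbb R$ is therefore equivalent to
$$\sum_Sa_S\Big(\sum_{\{i,j\}\subseteq S}|y_i-y_j|\Big)^2\ge0\quad\text{for all }y_1,\dots,y_N\in\mathbb R^N,$$
which Tarski's theorem also decides. ∎
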